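# Minimax inference for sparse sufficient directions under a singular covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal projections allow one to estimate sparse sufficient directions when the covariance matrix of the predictors has rank $r$ smaller than both the sample size $n$ and the dimension $p$. We determine how accurately one can then infer a linear functional of an $s$-sparse direction. For every covariance matrix of rank $r$ with unit diagonal, known or unknown, all but $2r$ coefficients have minimax error at least of order $s/\sqrt{nr\log(e+s^2/r)}$. The parametric accuracy therefore requires $s=O(\sqrt r)$, however large the sample is, and the bound is sharp. Under a relaxed inverse condition we obtain the minimax rate of every linear functional, for each individual covariance matrix, as the value of an explicit convex programme. A new estimator attains it. For normal predictors, the rates are unchanged when the link function and the covariance matrix are unknown. The results also give design-specific limits for inference in fixed design sparse regression.

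**MSC2020 subject classifications:** Primary 62C20, 62J07; secondary 62H12, 62F25.

**Keywords and phrases:** Sufficient dimension reduction, principal projections, debiased estimator, confidence intervals, minimax rate.

## 1. Introduction

Sparse estimators are routinely computed from data with more variables than observations, and one then wants to know which of the estimated coefficients can be trusted. Most of the available optimality theory assumes that the population covariance matrix $\Sigma$ of the predictors is well conditioned. Singularity is treated as an accident of sampling.

In Sufficient Dimension Reduction (SDR) one has a response $Y$, a predictor $X\in\mathbb R^p$ and the model
$$Y\perp X\mid B^{\mathsf T}X, \tag{1.1}$$
where $B$ is a $p\times D$ matrix (Li, 1991; Li et al., 2011). In high dimensions $B$ is taken to have at most $s$ non-zero rows (Lin et al., 2019). Pircalabelu and Artemiou (2022) allowed $\Sigma$ itself to have rank $r<\min(n,p)$. They project the predictors on the $r$ principal components, recover a sparse direction with the Lasso, and desparsify it in order to test individual variables. For the last step they appeal to van de Geer et al. (2014), whose random design theorem needs the smallest eigenvalue of $\Sigma$ to be bounded away from zero. This leaves open what inference is possible when $\Sigma$ is singular and the direction is identified only by its sparsity.

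We answer this question for a given $\Sigma$ and a given functional $a^{\mathsf T}\beta$ of a sufficient direction $\beta$. With $\sigma$ denoting the residual scale, the optimal error is of order $\sigma R(\Sigma,a)/\sqrt n$, where $R$ is the minimax risk in an $r$-dimensional normal experiment (Theorem 3). Our main results describe $R$. For **every** $\Sigma$ of rank $r$ with diagonal at most one, and all but $2r$ indices $j$,
$$R(\Sigma,e_j)\gtrsim 1+\frac{s}{\sqrt{r\log(e+s^2/r)}} \tag{1.2}$$
(Theorem 1). If $\Sigma=A^{\mathsf T}A$ has a relaxed inverse in the sense of Section 5, then for every $a$,
$$R(\Sigma,a)\asymp\min_{m\in\mathbb R^r}\big\{\|m\|_2+s\|a-A^{\mathsf T}m\|_\Psi\big\} \tag{1.3}$$
(Theorem 2). Here
$$\Psi(x)=\exp(x^2-x^{-2}),\quad \Psi(0)=0,\qquad \|b\|_\Psi=\inf\Big\{t>0:\sum_{l=1}^p\Psi(b_l/t)\le s^2\Big\}.$$
For a generic matrix of rank $r$, with $p\ge r^{1+\epsilon}$ and $s$ in the range of Proposition 1, the resulting error is
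$$\frac{\sigma}{\sqrt n}+\frac{\sigma\, s\log(e+p/s^2)}{\sqrt{nr}}.$$

Desparsified estimators are due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). They were extended to single index models by Eftekhari et al. (2021), and to support vector machines by Lian and Fan (2018) and Liang et al. (2024). The closest lower bound is that of Cai and Guo (2017), who obtained the rate $n^{-1/2}+s\log p/n$ when a well-conditioned $\Sigma$ is unknown; see also Bradic et al. (2019). Those arguments perturb $\Sigma$, and the second term disappears when a well-conditioned $\Sigma$ is known (Cai and Guo, 2017; Javanmard and Montanari, 2018). They therefore say nothing about a given design matrix, whereas (1.2) applies to every fixed design, with $r\le n$.

Design-specific results are available for convex parameter sets (Donoho, 1994; Armstrong et al., 2020). The general bounds for unions of convex sets (Cai and Low, 2004) leave a gap of order $\sqrt{s\log p}$ in our problem. Sharp rates for sparse vectors were obtained for $\Sigma=I$ by Collier et al. (2017) and Xie and Huang (2025). To our knowledge, neither (1.2) nor a counterpart of (1.3) for singular designs was known.

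Section 2 introduces the projected experiment. Section 3 proves the lower bounds that hold for every covariance matrix. Section 4 presents the estimator and Section 5 proves (1.3). Section 6 transfers the results to model (1.1), Section 7 evaluates the rate for generic matrices, and Section 8 closes with a discussion.

## 2. The projected experiment

Throughout, $1\le s\le p$, and $\mathcal B_s$ is the set of vectors in $\mathbb R^p$ with at most $s$ non-zero entries. The letters $c,C$ denote positive constants which never depend on $n,p,r,s$ or $a$, and $\lesssim$, $\asymp$ hide such constants. The entrywise $q$-th power of $\Sigma$ is $\Sigma^{\circ q}$. It is positive semidefinite by the Schur product theorem.

Write $\Sigma=P\Lambda P^{\mathsf T}$, where $\Lambda$ contains the $r$ non-zero eigenvalues, and put $A=\Lambda^{1/2}P^{\mathsf T}$. Consider a normal linear model with error variance $\sigma^2$ whose empirical Gram matrix is $\Sigma$. Projecting the responses on the principal components gives the sufficient statistic $A\beta+\sigma n^{-1/2}\xi$, with $\xi$ standard normal. This motivates the experiment
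$$y=A\beta+\xi,\qquad \xi\sim N(0,I_r),\qquad \beta\in\mathcal B_s, \tag{2.1}$$
and its minimax risk
$$R(\Sigma,a)=\inf_T\sup_{\beta\in\mathcal B_s}\{\mathrm E_\beta(T-a^{\mathsf T}\beta)^2\}^{1/2}\in[0,\infty].$$
Randomized estimators are allowed. We use three elementary properties.

- **(P1)** Since $\mathcal B_s$ is a cone, multiplying the noise by $\tau$ multiplies the risk by $\tau$.
- **(P2)** If $A_1^{\mathsf T}A_1\preceq A_2^{\mathsf T}A_2$, then $A_1=VA_2$ for a contraction $V$. An observation with design $A_1$ can be simulated from one with design $A_2$, by applying $V$ and adding $N(0,I-VV^{\mathsf T})$ noise. Thus $R$ is decreasing in $\Sigma$ and does not depend on the choice of the factor $A$.
- **(P3)** Restricting $\beta$ to the $j$-th axis gives $R(\Sigma,a)\ge|a_j|\Sigma_{jj}^{-1/2}$.

The first lemma shows that $R$ also governs confidence intervals. Its converse is Chebyshev's inequality.

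**Lemma 1.** *If an estimator $T$ satisfies $\mathrm P_\beta(|T-a^{\mathsf T}\beta|\le\rho)\ge3/4$ for all $\beta\in\mathcal B_s$, then $R(\Sigma,a)\le C\rho$.*

*Proof.* For each $N\ge1$ take independent $\zeta_1,\dots,\zeta_N\sim N(0,I_r)$. The vectors $y_i=y+\sqrt N(\zeta_i-\bar\zeta)$ are independent $N(A\beta,NI_r)$. Let $I_N$ be the closed interval of radius $\sqrt N\rho$ around the median of the numbers $\sqrt N\,T(y_i/\sqrt N)$. By Hoeffding's inequality it misses $a^{\mathsf T}\beta$ with probability at most $e^{-N/8}$.

Report the midpoint of the first non-empty set $\bigcap_{N'\ge N}I_{N'}$. Let $N_0$ be the first index from which all the intervals contain $a^{\mathsf T}\beta$. The reported point lies in $I_{N_0}$, so its squared error is at most $4N_0\rho^2$. Finally, $\mathrm EN_0\le C$. □

For any norm $\|\cdot\|$ on $\mathbb R^p$, the minimax theorem gives
$$\min_m\{\|m\|_2+\|a-A^{\mathsf T}m\|\}=\max\{a^{\mathsf T}u:\ \|Au\|_2\le1,\ u^{\mathsf T}b\le\|b\|\text{ for all }b\}. \tag{2.2}$$
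The function $v\mapsto\Psi(\sqrt v)=e^{v-1/v}$ is increasing and convex, because $(1+v^{-2})^2\ge2v^{-3}$. Hence $\Psi$ is convex and $\|\cdot\|_\Psi$ is a norm. We also note that, on $(0,\infty)$,
$$\Psi(1/x)=1/\Psi(x),\qquad \Psi^{-1}(v)\asymp\Big\{\frac{\log(e+v)}{\log(e+1/v)}\Big\}^{1/2}. \tag{2.3}$$

## 3. Lower bounds for every covariance matrix

A dense vector in the null space of $\Sigma$ is invisible in (2.1), but it is not an admissible parameter. We represent it as the mean of a sum of $s$ independent random spikes, and compare this sum with its negative. The even moments of the two sums agree by symmetry, and the odd moments beyond the first can be made small.

The sums need not be close to pure noise, so we compare them one spike at a time. The next lemma combines this Lindeberg replacement with the inequality of Chapman and Robbins (1951).

**Lemma 2.** *Let $\delta$ be a bounded random vector with at most one non-zero entry, let $\delta'$ be an independent copy, and put $\chi^2=\mathrm E\sinh(\delta^{\mathsf T}\Sigma\delta')$. Then*
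$$s\,|a^{\mathsf T}\mathrm E\delta|\le R(\Sigma,a)\,(1+s\chi).$$

*Proof.* Let $T$ have root mean squared error at most $\rho$ on $\mathcal B_s$, and put $h(\beta)=\mathrm E_\beta T$. Let $L_\delta=\exp(\xi^{\mathsf T}A\delta-\|A\delta\|_2^2/2)$. For $\beta\in\mathcal B_{s-1}$,
$$\mathrm E_\delta\{h(\beta+\delta)-h(\beta-\delta)\}=\mathrm E\big[\{T(A\beta+\xi)-a^{\mathsf T}\beta\}\,\mathrm E_\delta(L_\delta-L_{-\delta})\big].$$
Since $\mathrm E_\xi L_\delta L_{\delta'}=\exp(\delta^{\mathsf T}\Sigma\delta')$, the second factor has second moment $4\chi^2$. The display is therefore at most $2\rho\chi$ in absolute value.

Now take independent copies $\delta_1,\dots,\delta_s$ and change their signs one at a time. This gives
$$\Big|\mathrm Eh\Big(\sum_i\delta_i\Big)-\mathrm Eh\Big(-\sum_i\delta_i\Big)\Big|\le2s\rho\chi.$$
The left side is at least $2s|a^{\mathsf T}\mathrm E\delta|-2\rho$, because $|h(\beta)-a^{\mathsf T}\beta|\le\rho$ on $\mathcal B_s$. □

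Let $v(q)$ be the vector of $q$-th moments of the coordinates of $\delta$. As $\delta$ has at most one non-zero entry,
$$\chi^2=\sum_{q\text{ odd}}\frac{v(q)^{\mathsf T}\Sigma^{\circ q}v(q)}{q!}. \tag{3.1}$$
We choose the heights of the spikes by moment matching, in the manner of Lepski et al. (1999) and Cai and Low (2011).

**Lemma 3.** *For each $x>0$ there is a probability law $\nu_x$ on $\{|z|\le\max(x,1/x)\}$ whose moments $\mu_q(x)$ satisfy*
$$\mu_1(x)=\frac1{4x},\qquad \mu_3(x)=0,\qquad \sum_{q\ge5\text{ odd}}\frac{\mu_q(x)^2}{q!}\le\frac{e^4}{\Psi(x)}.$$

*Proof.* Let $N=\max(4,\lceil x^2\rceil)$. Bernstein's inequality states that $|g'(0)|\le N\sup_{[-1,1]}|g|$ for polynomials $g$ of degree at most $N$. By the Hahn–Banach and Riesz theorems, $g\mapsto g'(0)/N$ is represented on these polynomials by a signed measure on $[-1,1]$ of total variation at most one.

Add its positive part to the reflection of its negative part, and put any missing mass at zero. The resulting probability law has mean $1/N$, and its odd moments of orders between $3$ and $N$ vanish. Let $\nu_x$ be its dilation by $L=N/(4x)\le\max(x,1/x)$.

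The series in the statement is at most $\sum_{q>N}L^{2q}/q!$. If $x\le2$, then $L=1/x$ and this is at most $e^{1/x^2}\le e^4/\Psi(x)$. If $x>2$, then $L^2\le 5N/64\le N/e^2$, and it is at most $\sum_{q>N}e^{-q}\le e^{-x^2}$. □

**Theorem 1.** *Let $\Sigma$ be any positive semidefinite matrix of rank $r\ge1$ with diagonal entries at most one. There is a universal constant $c>0$ such that:*

*(i) for every $a\in\mathbb R^p$,*
$$R(\Sigma,a)\ge c\min_m\Big\{\|m\|_2+\frac{s}{\sqrt{\log(es)}}\|a-A^{\mathsf T}m\|_\infty\Big\}; \tag{3.2}$$

*(ii) for all indices $j$, with fewer than $2r$ exceptions,*
$$R(\Sigma,e_j)\ge c\Big\{1+\frac{s}{\sqrt{r\log(e+s^2/r)}}\Big\}.$$

*Proof.* Let $\|w\|_1\le1$ and $x>0$. With probability $|w_l|$, let $\delta$ be $\mathrm{sign}(w_l)e_l$ times a draw from $\nu_x$. With the remaining probability, let $\delta=0$. Then $v(q)=\mu_q(x)w$ for odd $q$, and Lemma 2 gives
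$$\frac{s|a^{\mathsf T}w|}{4x}\le R(\Sigma,a)\Big\{1+\frac{s\|Aw\|_2}{4x}+s\chi_5(w)\Big\}, \tag{3.3}$$
where
$$\chi_5(w)^2=\sum_{q\ge5\text{ odd}}\frac{\mu_q(x)^2}{q!}\,w^{\mathsf T}\Sigma^{\circ q}w.$$

For (i), take $x=\Psi^{-1}(s^2)\asymp\sqrt{\log(es)}$. Since $|\Sigma_{ll'}|\le1$, Lemma 3 gives $s\chi_5(w)\le e^2$. Writing $u=sw/(4x)$, we find that $a^{\mathsf T}u\le(2+e^2)R(\Sigma,a)$ whenever $\|Au\|_2\le1$ and $\|u\|_1\le s/(4x)$. Now apply (2.2).

For (ii), let $J$ be any set of $2r$ indices. Let $\Pi$ be the orthogonal projection onto the vectors supported on $J$ that lie in the null space of $A$. Then $\mathrm{tr}\,\Pi\ge r$. For $j\in J$ put $w^j=\Pi e_j/\sqrt{2r}$, so that $\|w^j\|_1\le1$ and $Aw^j=0$. Positive semidefiniteness gives $\mathrm{tr}(\Pi\Sigma^{\circ q})\le\sum_{j\in J}\Sigma_{jj}^q\le2r$, and hence
$$\sum_{j\in J}\chi_5(w^j)^2\le e^4/\Psi(x).$$
Apply (3.3) with $a=e_j$ and $w=w^j$, sum over $J$, and use the Cauchy–Schwarz inequality:
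$$\frac{sr}{4x\sqrt{2r}}\le\max_{j\in J}R(\Sigma,e_j)\,\Big\{2r+e^2s\sqrt{2r/\Psi(x)}\Big\}.$$
With $\Psi(x)=e+s^2/r$, the term in braces is at most $Cr$. So every set of $2r$ indices contains one with $R(\Sigma,e_j)\ge cs/(x\sqrt r)$. Together with (2.3) and (P3), this proves (ii). □

The proof can be translated by any fixed vector with at most $s/2$ non-zero entries, using $\lceil s/2\rceil$ spikes. The obstruction is therefore not caused by a weak overall signal.

Part (i) has a direct consequence for the desparsified Lasso. Say that the compatibility condition holds with constant $\phi\in(0,1]$ if $\|Au\|_2^2\ge\phi^2\|u_S\|_1^2/s$ whenever $|S|\le s$ and $\|u_{S^c}\|_1\le3\|u_S\|_1$.

**Corollary 1.** *Assume in addition the compatibility condition. Let $\hat\beta$ be the Lasso with penalty a large constant times $\sqrt{\log(ep)}$, and let $m$ attain the minimum in (3.2). With probability at least $0.9$, the error of $a^{\mathsf T}\hat\beta+m^{\mathsf T}(y-A\hat\beta)$ is at most*
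$$C\phi^{-2}\sqrt{\log(ep)\log(es)}\;R(\Sigma,a).$$

*Proof.* The error equals $m^{\mathsf T}\xi+(a-A^{\mathsf T}m)^{\mathsf T}(\hat\beta-\beta)$. With probability at least $0.95$ one has $\|\hat\beta-\beta\|_1\le C\phi^{-2}s\sqrt{\log(ep)}$ (Bühlmann and van de Geer, 2011, Theorem 6.1 and Lemma 6.2). Apply Hölder's inequality and (3.2). □

Thus desparsification is optimal up to logarithms for each compatible design and each functional separately. Removing the logarithms calls for a different estimator.

## 4. A rate-optimal algorithm

The statistic $m^{\mathsf T}y$ estimates $m^{\mathsf T}A\beta$ without bias. What remains is $b^{\mathsf T}\beta$, where $b=a-A^{\mathsf T}m$. We estimate it by applying a nonlinear function to each desparsified coordinate.

These functions are insensitive near zero, in order to suppress the bias left by the relaxed inverse. This is a higher order version of the divergence-free condition of Ma and Ping (2017). The trigonometric correction follows an idea used by Jin (2008) to estimate the proportion of non-zero normal means.

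Fix $\gamma>0$, and put $Q=3+2\lceil1/\gamma\rceil$. In the next lemma $Z\sim N(0,1)$.

**Lemma 4.** *For each $x>0$ there is an explicit odd function $f_x$ such that, with $F_x(\theta)=\mathrm Ef_x(\theta+Z)$:*

*(i) $F_x^{(i)}(0)=0$ for $0\le i<Q$;*

*(ii) for all $\theta$, $\ x|F_x(\theta)-\theta|\le C$ and $x^2\,\mathrm{var}f_x(\theta+Z)\le C\{1+\Psi(x)\}$;*

*(iii) for any $\theta_0$ and $|\theta|\le\theta_0$, $\ x\|f_x(\theta+Z)\|_{L^2}\le C\min\{\Psi(x),\Psi(x)^{1/2}\}$.*

*The constants depend only on $Q$ and $\theta_0$.*

*Proof.* Let $\omega_j=j/Q$ for $1\le j\le(Q-1)/2$. Since a Vandermonde matrix is invertible, any numbers $d_1,d_3,\dots,d_{Q-2}$ are the odd derivatives at zero of a function $\sum_jc_j\sin(\omega_j\theta)$ with $\sum_j|c_j|\le C\max_i|d_i|$. Recall also that $\mathrm E\,e^{\omega^2/2}\sin\{\omega(\theta+Z)\}=\sin(\omega\theta)$.

For $x\ge1$, take $(d_1,d_3,\dots)=(1,0,\dots,0)$ and set
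$$f_x(z)=z-x^{-1}\sum_jc_je^{\omega_j^2x^2/2}\sin(\omega_jxz).$$
Then $F_x(\theta)=\theta-x^{-1}\sum_jc_j\sin(\omega_jx\theta)$, which gives (i) and the bias bound. The other claims follow from $x|f_x(z)-z|\le Ce^{x^2/2}$ and $\Psi(x)\ge e^{x^2-1}\ge1$.

For $x<1$, let $g(z)=\mathrm{sign}(z)(|z|-3/x)_+$. Since $g(z)^2\le z^2e^{(z^2-9/x^2)/4}$, we have $\|g(\theta+Z)\|_{L^2}\le C\Psi(x)$ for $|\theta|\le\theta_0$. Let $H_i$ be the Hermite polynomials. The $i$-th derivative of $\mathrm Eg(\theta+Z)$ at zero is $d_i=\mathrm Eg(Z)H_i(Z)$, so $|d_i|\le C\Psi(x)$ for $i<Q$. With the corresponding coefficients $c_j$, set
$$f_x(z)=g(z)-\sum_jc_je^{\omega_j^2/2}\sin(\omega_jz).$$
Claims (i) and (iii) follow from the construction. Claim (ii) holds because $g$ is 1-Lipschitz and $|g(z)-z|\le3/x$. □

The algorithm uses a $p\times r$ matrix $M$, a relaxed inverse of $A$, whose rows have length at most $K$. Put $\tau^2=2K^2$.

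- ▷ Find $m$ attaining the minimum in (1.3). Set $b=a-A^{\mathsf T}m$. If $b=0$, return $m^{\mathsf T}y$. Otherwise set $t=\|b\|_\Psi$ and $x_l=|b_l|/t$.
- ▷ Draw $\zeta\sim N(0,I_r)$ and form the independent observations $y'=y+\zeta$ and $y''=y-\zeta$.
- ▷ Start from $\beta^0=0$, and let $\beta^{i+1}$ keep the $s$ entries of $\beta^i+M(y'-A\beta^i)$ that are largest in absolute value. Let $\hat\beta$ be the result after $\lceil\log_2(1+\|My'\|_\infty)\rceil$ steps.
- ▷ Compute $\hat\beta+M(y''-A\hat\beta)$. Add independent centred normal noise to each coordinate, so that its variance given $y'$ equals $\tau^2$. Call the result $z$.
- ▷ Return
$$\hat T=m^{\mathsf T}y+\tau\sum_{l:\,b_l\ne0}b_l\,f_{x_l}(z_l/\tau).$$

The third step is iterative hard thresholding (Blumensath and Davies, 2009).

## 5. Theoretical results

Let $k=\lceil2s\log^2(ep)\rceil$.

**Regularity conditions:** Assume that the diagonal entries of $\Sigma$ are at most one, and that there are constants $K\ge1$, $\gamma>0$ and a $p\times r$ matrix $M$ such that

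(a) $\|Au\|_2\le K\|u\|_2$ and $\|M^{\mathsf T}u\|_2\le K\|u\|_2$ for all $u$ with at most $k$ non-zero entries;

(b) every submatrix of $MA-I$ with at most $2s$ rows and $2s$ columns has operator norm at most $s^{-\gamma}/\{4\sqrt{\log(ep)}\}$.

Condition (a) bounds sparse eigenvalues only. Condition (b) asks that $M$ nearly inverts $A$ on sparse vectors, and it imposes no sparsity on $M$. Both hold with $M=A^{-1}$ when $\Sigma$ is well conditioned. Section 7 shows that they also hold for generic matrices of rank $r\ge Cs^{1+2\gamma}\log^3(ep)$, so $s$ may be far larger than $\sqrt r$.

**Lemma 5.** *Let $\Gamma$ be positive semidefinite with diagonal entries at most one. Suppose that its principal submatrices of size at most $k$ have norm at most $\lambda$. Then for $q\ge2$ and every vector $v$,*
$$\sum_{l,l'}|v_lv_{l'}||\Gamma_{ll'}|^q\le\lambda\|v\|_2^2+(\lambda/k)^{q/2}\|v\|_1^2.$$

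*Proof.* Writing $\Gamma$ as a Gram matrix shows that $\sum_{l'\in J}\Gamma_{ll'}^2\le\lambda$ for every $l$ and every $J$ with $|J|\le k$. Each row therefore has fewer than $k$ entries exceeding $\sqrt{\lambda/k}$ in absolute value, and their absolute $q$-th powers sum to at most $\lambda$. For these entries use $|v_lv_{l'}|\le(v_l^2+v_{l'}^2)/2$. The other entries give the second term. □

**Theorem 2.** *Under the regularity conditions, for every $a\in\mathbb R^p$,*
$$R(\Sigma,a)\asymp\min_m\big\{\|m\|_2+s\|a-A^{\mathsf T}m\|_\Psi\big\},$$
*with constants depending only on $K$ and $\gamma$. The estimator $\hat T$ attains this rate.*

*Proof of the lower bound.* Let $u$ attain the maximum in (2.2) for the norm $s\|\cdot\|_\Psi$, and put $w=u/s$. Then $\|Aw\|_2\le1/s$, and $w^{\mathsf T}b\le\|b\|_\Psi$ for all $b$.

The function $\Psi(x)/x$ increases from $0$ to $\infty$. Define $\tilde x_l\ge0$ by $\Psi(\tilde x_l)/\tilde x_l=s^2|w_l|/2$, and let $S=s^{-2}\sum_l\Psi(\tilde x_l)$. For $b_l=\mathrm{sign}(w_l)\tilde x_l$, convexity of $\Psi$ gives
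$$2S=w^{\mathsf T}b\le\|b\|_\Psi\le\max(1,S).$$
Hence $S\le1/2$. Now set
$$x_l=\max\{\tilde x_l,\Psi^{-1}(1/p)\},\qquad \pi_l=|w_l|x_l/4.$$
Then $\pi_l\le\Psi(x_l)/(2s^2)$, and so $\sum_l\pi_l\le(S+1)/2\le1$.

With probability $\pi_l$, let $\delta$ be $\mathrm{sign}(w_l)e_l$ times a draw from $\nu_{x_l}$. With the remaining probability, let $\delta=0$. Then $\mathrm E\delta=w/16$ and $v(3)=0$. Since $1/p\le\Psi(x_l)\le s^2\le p^2$, all heights are bounded by $L=\sqrt{2\log(ep)}$. In particular $\|v(q)\|_1\le L^q$. By (3.1) and Lemmas 3 and 5,
$$\chi^2\le\|Aw\|_2^2+e^4K^2\sum_l\frac{\pi_l^2}{\Psi(x_l)}+\sum_{q\ge5}\frac{(KL^2/\sqrt k)^q}{q!}.$$
The first two terms are at most $C/s^2$. As $L^2/\sqrt k\le2/\sqrt s$, the third is at most $e^{2K}s^{-5/2}$. Thus $s\chi\le C$, and Lemma 2 gives $a^{\mathsf T}u/16\le CR(\Sigma,a)$. □

*Proof of the upper bound.* We use the notation of the algorithm. The statistic $m^{\mathsf T}y$ has standard deviation $\|m\|_2$. It remains to show that the second term of $\hat T$ estimates $b^{\mathsf T}\beta$ with root mean squared error at most $Cst$. All sums below are restricted to indices with $b_l\ne0$. By the definition of $t$,
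$$\sum_l\Psi(x_l)\le s^2,\qquad \max_lx_l\le C\sqrt{\log(es)}. \tag{5.1}$$

*Step 1: the initial estimator.* Let $W=\|M(y'-A\beta)\|_\infty$, and let $J$ be the union of the supports of $\beta$ and $\beta^{i+1}$. On $J$, the vector being thresholded is at least as close to $\beta^{i+1}$ as to $\beta$. Hence, by (b),
$$\|\beta^{i+1}-\beta\|_2\le2\big\|\{(MA-I)(\beta-\beta^i)+M(y'-A\beta)\}_J\big\|_2\le\tfrac12\|\beta^i-\beta\|_2+2\sqrt{2s}\,W.$$
Condition (b) also gives $\|\beta\|_2\le2\sqrt s(\|My'\|_\infty+W)$. The number of iterations therefore ensures that
$$\|\hat\beta-\beta\|_2\le C\sqrt s\,(1+W). \tag{5.2}$$
The variable $W$ is the largest absolute value of $p$ centred normal variables with variances at most $2K^2$. So, for a large constant $C_1$, the event $\mathcal E=\{W\le C_1\sqrt{\log(ep)}\}$ satisfies
$$\mathrm E\{(1+W)^2\mathbf 1_{\mathcal E^c}\}\le Cp^{-2}. \tag{5.3}$$

*Step 2: the desparsified coordinates.* Condition on $y'$. Then
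$$z=\beta+\iota+\tau Z,\qquad \iota=(MA-I)(\beta-\hat\beta),\qquad Z\sim N(0,\Gamma).$$
The matrix $\Gamma$ has unit diagonal and is the sum of $MM^{\mathsf T}/K^2$ and a non-negative diagonal matrix. Its principal submatrices of size at most $k$ thus have norm at most 2. Dividing $z$, $\beta$ and $\iota$ by the constant $\tau$, we may take $\tau=1$. The error to be bounded is
$$\sum_lb_l\{f_{x_l}(\beta_l+\iota_l+Z_l)-\beta_l\}. \tag{5.4}$$
We use the Hermite expansion $f_x(\theta+Z_l)=\sum_iF_x^{(i)}(\theta)H_i(Z_l)/i!$ and the identity $\mathrm EH_i(Z_l)H_{i'}(Z_{l'})=i!\,\Gamma_{ll'}^i\mathbf 1\{i=i'\}$.

Suppose first that $\mathcal E$ holds. By (b) and (5.2), any $s$ coordinates of $\iota$ have Euclidean norm at most $\sqrt s\,\eta$, where $\eta=C_2s^{-\gamma}$. Let $G$ be the union of the support of $\beta$ and the indices of the $s$ largest $|\iota_l|$. Then
$$|G|\le2s,\qquad \sum_{l\in G}|\iota_l|\le2s\eta,\qquad \max_{l\notin G}|\iota_l|\le\eta.$$

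*Step 3: coordinates in $G$.* By Lemma 4(ii) and (5.1), their contribution to (5.4) has absolute mean at most
$$\sum_{l\in G}tx_l\,(C/x_l+|\iota_l|)\le Cst\{1+\eta\sqrt{\log(es)}\}\le Cst.$$
For $i\ge1$, the Schur product theorem applied to $(2I-\Gamma_{GG})\circ\Gamma_{GG}^{\circ(i-1)}$ gives $\Gamma_{GG}^{\circ i}\preceq2I$. The variance of the contribution is therefore at most
$$2\sum_{l\in G}b_l^2\,\mathrm{var}f_{x_l}(z_l)\le Ct^2\sum_{l\in G}\{1+\Psi(x_l)\}\le Cs^2t^2.$$

*Step 4: coordinates outside $G$.* Here $\beta_l=0$. Put $\kappa_l=|b_l|\sup_{|\theta|\le C_2}\|f_{x_l}(\theta+Z_l)\|_{L^2}$. Lemma 4(iii) and (5.1) give
$$\sum_l\kappa_l\le Cts^2,\qquad \sum_l\kappa_l^2\le Ct^2s^2.$$
For $|\theta|\le C_2$, the Hermite expansion gives $|b_lF_{x_l}^{(Q)}(\theta)|\le\sqrt{Q!}\,\kappa_l$. By Taylor's formula and Lemma 4(i), for $0\le i\le3$,
$$|b_lF_{x_l}^{(i)}(\iota_l)|\le C\kappa_l\,\eta^{Q-i}\le C\kappa_l/s.$$
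By the triangle inequality, the Hermite components of degree at most three contribute at most $Cst$ to the $L^2$ norm of (5.4).

The components of degree at least four are centred. By Lemma 5, the variance of their sum is at most
$$\sum_{l,l'}\kappa_l\kappa_{l'}\Gamma_{ll'}^4\le Ct^2s^2+Ck^{-2}t^2s^4\le Cs^2t^2.$$

*Step 5: the event $\mathcal E^c$.* Whatever the value of $y'$, we have $\|\iota\|_\infty\le C\sqrt s(1+W)$. Lemma 4(ii) and (5.1) then bound the conditional $L^2$ norm of each term of (5.4) by $Cst(1+W)$. There are at most $p$ terms, so by (5.3) the event $\mathcal E^c$ adds at most $Cs^2t^2$ to the mean squared error. □

## 6. An inferential procedure for index models

We return to model (1.1), with $X\sim N(0,\Sigma)$ and a matrix $B$ with at most $s$ non-zero rows. The response may be replaced by any function of it, such as the $\pm1$ label of a slice. Since $\mathrm E(X\mid B^{\mathsf T}X)$ is linear, there is a vector
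$$\beta\in\mathrm{col}(B)\quad\text{with}\quad\Sigma\beta=\mathrm E(XY).$$
This is the least squares sufficient direction, and it belongs to $\mathcal B_s$. When $D=1$ it is proportional to the index (Li and Duan, 1989), which is the target of Pircalabelu and Artemiou (2022).

Let $\mathcal P(\Sigma,\sigma)$ be the class of these models, together with their vectors $\beta$, for which $\varepsilon=Y-\beta^{\mathsf T}X$ satisfies $\mathrm E\varepsilon^2=\sigma^2$ and $\mathrm E\varepsilon^4\le K_0\sigma^4$. No smoothness of the link is assumed, and $\varepsilon$ may depend on $X$.

**Theorem 3.** *Fix $D$, $K_0\ge3$ and $\alpha\in(0,0.1]$. There are constants $c,C$, depending only on these, such that the following holds for every $\Sigma$ of rank $r\ge1$, every $a\neq0$, every $\sigma>0$ and every sample size $n\ge Cr$.*

*(i) There is an interval, constructed without knowledge of $\Sigma$, $\sigma$, $B$ or the link, with the following property. Under every member of $\mathcal P(\Sigma,\sigma)$, with probability at least $1-\alpha$, it contains $a^{\mathsf T}\beta$ and has length at most $C\sigma R(\Sigma,a)/\sqrt n$.*

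*(ii) If an estimator has error at most $\rho$ with probability at least $1-\alpha$ under every normal linear model in $\mathcal P(\Sigma,\sigma)$, then $\rho\ge c\sigma R(\Sigma,a)/\sqrt n$. This holds even if the estimator uses $\Sigma$ and $\sigma$.*

*Proof.* The predictor matrix is $\mathcal X=\mathcal ZA$, where $\mathcal Z$ is an $n\times r$ standard normal matrix. The singular values of $\mathcal Z$ lie within $\sqrt r+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence $\hat\Sigma=\mathcal X^{\mathsf T}\mathcal X/n$ satisfies
$$\Sigma/4\preceq\hat\Sigma\preceq4\Sigma \tag{6.1}$$
with probability at least $1-\alpha/4$.

For (ii), condition on (6.1). The estimator still succeeds with probability at least $3/4$. By (P2), the conditioned data can be simulated from experiment (2.1) with matrix $4n\Sigma/\sigma^2$. Lemma 1 and (P1) give the claim.

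For (i), split the sample in two, and write $n$ for the size of each half. Below, $O_P$ is uniform over all the models and dimensions considered.

*Construction.* On the first half, write $\mathcal X=\sqrt n\,U\hat A$, where $\hat A$ is the principal component factor of $\hat\Sigma$ and $U$ has $r$ orthonormal columns. Let $\mathbf Y$ be the vector of responses. On the second half, let $\hat\sigma^2$ be the residual sum of squares divided by $n-r$.

If $R(\hat\Sigma,a)=\infty$, report the real line; by (P2) this occurs only if $R(\Sigma,a)=\infty$. Otherwise let $T$ have risk at most $2R(\hat\Sigma,a)$ in the experiment with design $\hat A$ and noise variance 2. (For a measurable choice, use (P2) to replace $\hat\Sigma$ by a slightly smaller matrix from a countable family with the same range.) With an independent $\zeta\sim N(0,I_r)$, report
$$\frac{\hat\sigma}{\sqrt n}\Big\{T\big(U^{\mathsf T}\mathbf Y/\hat\sigma+\zeta\big)\pm C_3R(\hat\Sigma,a)\Big\}.$$

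*Coupling with normal errors.* Consider either half. Let $\boldsymbol\varepsilon=\mathbf Y-\mathcal X\beta$, and let $V=\mathrm{col}(\mathcal XB)\subset\mathbb R^n$. Subscripts $V$ and $\perp$ denote projections on $V$ and on its orthogonal complement. Let $\Pi$ be the projection onto $\mathrm{col}(AB)$.

The columns of $\mathcal Z\Pi$ lie in $V$. The matrix $\mathcal Z(I-\Pi)$ is independent of $(\mathcal Z\Pi,\boldsymbol\varepsilon)$, and its law is invariant under orthogonal transformations from the left. Thus, if $O$ is a uniform orthogonal matrix fixing $V$ pointwise, $(O^{\mathsf T}\mathcal X,\boldsymbol\varepsilon)$ has the law of $(\mathcal X,\boldsymbol\varepsilon)$.

The procedure uses each half only through the Gram matrix of $(\mathcal X,\mathbf Y)$. We may therefore replace $\boldsymbol\varepsilon$ by $O\boldsymbol\varepsilon$, or equivalently by
$$\tilde{\boldsymbol\varepsilon}=\boldsymbol\varepsilon_V+\|\boldsymbol\varepsilon_\perp\|_2\,g_\perp/\|g_\perp\|_2,$$
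where $g\sim N(0,I_n)$ is independent of the data.

The residual $\varepsilon$ is uncorrelated with the at most $D$ standardized indices, so Chebyshev's inequality gives $\|\boldsymbol\varepsilon_V\|_2=O_P(\sigma)$. It also gives $\|\boldsymbol\varepsilon\|_2=\sigma\sqrt n+O_P(\sigma)$. The same two statements hold for $\sigma g$. Hence
$$\|\tilde{\boldsymbol\varepsilon}-\sigma g\|_2=O_P(\sigma). \tag{6.2}$$

*Coverage.* On the second half, (6.2) gives $\hat\sigma\sqrt{n-r}=\sigma\sqrt{n-r}+O_P(\sigma)$, so that $\sigma/\hat\sigma=1+O_P(n^{-1/2})$. On the first half it follows that
$$U^{\mathsf T}\mathbf Y/\hat\sigma=\hat A(\sqrt n\beta/\hat\sigma)+\xi+\Delta,\qquad \|\Delta\|_2=O_P\big(1+\sqrt{r/n}\big)=O_P(1).$$
Here $\xi=U^{\mathsf T}g$ is standard normal and independent of $(\mathcal X,\hat\sigma)$.

If $\Delta$ were removed, the interval would fail with probability at most $4/C_3^2$. Given all the other variables, the likelihood ratio of $\zeta+\Delta$ with respect to $\zeta$ has second moment $e^{\|\Delta\|_2^2}$. By the Cauchy–Schwarz and Jensen inequalities, the actual failure probability is at most
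$$\mathrm P(\|\Delta\|_2>C_4)+2e^{C_4^2/2}/C_3.$$
Choose $C_4$ and then $C_3$ to make this at most $\alpha/2$. The bound on the length follows from (6.1), (P1), (P2) and $\mathrm P(\hat\sigma>2\sigma)\le\alpha/4$. □

Theorems 1 and 3 show that, for standardized predictors, uniformly valid intervals of length $O(\sigma/\sqrt n)$ for $2r$ or more coefficients can exist only if $s=O(\sqrt r)$. Additional observations do not relax this requirement. When the predictors are normal, ignorance of the link and of $\Sigma$ costs only a constant.

## 7. Generic covariance matrices of rank $r$

We now evaluate (1.3) when $A$ has independent $N(0,1/r)$ entries. The matrix is drawn once and then held fixed. Put
$$\ell_1=\log(e+p/s^2),\qquad \ell_2=\log(e+s^2/p).$$

**Proposition 1.** *Fix $\alpha,\gamma>0$, and let $p\ge4r$ and $r\ge Cs^{1+2\gamma}\log^3(ep)$. For each $j$, with probability at least $1-\alpha$,*
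$$R(A^{\mathsf T}A,e_j)\asymp1+\frac s{\sqrt r}\min\Big\{\ell_1,\sqrt{\frac{\ell_1\log(p/r)}{\ell_2}}\Big\}.$$
*The constants depend only on $\alpha$ and $\gamma$.*

*Proof.* Each of the finitely many events below has probability as close to one as required, by the choice of constants. We use the restricted isometry property (Foucart and Rauhut, 2013, Theorem 9.2): for $\epsilon\in(0,1)$ and $r\ge C\epsilon^{-2}d\log(ep/d)$, all principal $d\times d$ submatrices of $A^{\mathsf T}A-I$ have norm at most $\epsilon$. It shows that $A/2$ satisfies the regularity conditions with $M=2A^{\mathsf T}$. By Theorem 2 and (P1), it remains to evaluate the minimum in (1.3). Write $A_l$ for the columns of $A$, and $b=e_j-A^{\mathsf T}m$.

*Upper bounds.* First take $m=A_j/\|A_j\|_2^2$. Then $b_j=0$ and, given $A_j$, the other $b_l$ are centred normal with variance of order $1/r$. For $Z\sim N(0,1)$ and $u\ge2$,
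$$\mathrm E\Psi(Z/u)\le\frac1{\sqrt{2\pi}}\int e^{-z^2/4-u^2/z^2}dz=\sqrt2\,e^{-u}.$$
Markov's inequality with $u=C\ell_1$ gives $\|b\|_\Psi\le C\ell_1/\sqrt r$.

Next use the restricted isometry property with $\epsilon=1/2$ and $d\asymp r/\log(p/r)$. Split any vector $u$ into blocks of $d$ entries in decreasing order of size. The Euclidean norms of the blocks after the first sum to at most $\|u\|_1/\sqrt d$. This gives
$$|u_j|\le\|u\|_2\le C\|Au\|_2+C\|u\|_1/\sqrt d.$$
By (2.2) for the norm $\sqrt d\,\|\cdot\|_\infty$, some $m$ has $\|m\|_2\le C$ and $\|b\|_\infty\le C/\sqrt d$. For this choice, (2.3) gives
$$\|b\|_\Psi\le\frac{\|b\|_\infty}{\Psi^{-1}(s^2/p)}\le C\sqrt{\frac{\ell_1\log(p/r)}{r\,\ell_2}}.$$

*Lower bound.* The term 1 comes from (P3). For $l\neq j$ write $A_l=g_lA_j+A_l^\perp$, with $A_l^\perp$ orthogonal to $A_j$. Let $2r\le N\le p/2$, and let $J$ index the $N$ largest $|g_l|$. A binomial tail bound shows that at least $N$ of the $|g_l|$ exceed $c\sqrt{\log(p/N)/r}$. Hence $\|g_J\|_2^2\ge cN\log(p/N)/r$.

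Given $A_j$ and $g$, the null space of $A_J^\perp$ is a uniformly distributed subspace of $\mathbb R^J$ of dimension at least $N/2$. The projection $w$ of $g_J$ on it therefore satisfies $\|w\|_2\ge\|g_J\|_2/2$ with high probability. Since $A_Jw=\|w\|_2^2A_j$, every $m$ satisfies
$$b_J^{\mathsf T}w=-\|w\|_2^2\,(1-b_j).$$

If $|b_j|\ge1/2$, then $\|b\|_\Psi\ge1/\{2\Psi^{-1}(s^2)\}\ge c\ell_1/\sqrt r$, because $r\ge\log^3(ep)$. Otherwise $\|b_J\|_2\ge\|w\|_2/2$, and Jensen's inequality for $v\mapsto\Psi(\sqrt v)$ gives
$$\|b\|_\Psi\ge\frac{\|b_J\|_2/\sqrt N}{\Psi^{-1}(s^2/N)}\ge\frac{c\sqrt{\log(p/N)}}{\sqrt r\,\Psi^{-1}(s^2/N)}.$$

If $s^2\le p$, take $N=\max(2r,\lfloor s\sqrt p/2\rfloor)$. Then $\log(p/N)\gtrsim\min\{\log(p/r),\ell_1\}$, $\Psi^{-1}(s^2/N)\lesssim\ell_1^{-1/2}$ and $\ell_2\asymp1$.

If $s^2>p$, take $N=\max(2r,\lfloor p^2/(2s^2)\rfloor)$. Then $\log(p/N)\gtrsim\min\{\log(p/r),\ell_2\}$, $\Psi^{-1}(s^2/N)\lesssim\ell_2^{1/2}$ and $\ell_1\asymp1$. Both cases give the stated bound. □

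In the range of Proposition 1, $R$ is bounded exactly when $s\log(p/r)=O(\sqrt r)$. When $p\asymp r$, the rate is $1+s/\sqrt{r\log(e+s^2/r)}$. Thus Theorem 1(ii) is sharp, including its logarithm. When $p\ge r^{1+\epsilon}$, the rate is $1+s\log(e+p/s^2)/\sqrt r$. For $s^2\ge p$ this improves by a factor $\log p$ on the usual bound $s\log p/\sqrt r$ for the desparsified Lasso.

Taking $r=n$ in (2.1) gives the normal linear model with a realized standard normal design. For $p\ge n^{1+\epsilon}$, its minimax rate conditionally on the design is
$$\sigma\big\{n^{-1/2}+s\log(e+p/s^2)/n\big\}.$$
The unconditional rate with known identity covariance is $\sigma n^{-1/2}$. The two statements are compatible, because our least favourable parameters depend on the realized design.

## 8. Discussion

We have shown that under a singular covariance matrix the rank sets the sparsity level up to which inference has parametric accuracy. The lower bounds need no assumption beyond a normalization. They show that desparsification is optimal up to logarithms for every compatible design, and Theorem 2 determines the logarithms when a relaxed inverse exists.

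Several questions remain open. The procedures use the sparsity level $s$. The estimator of Section 4 takes $M$ as given, and we do not provide an efficient way to find it for an arbitrary $\Sigma$. Condition (b) contains a small power of $s$, and we do not know whether (1.3) holds without it. Finally, the upper bound in Theorem 3 uses normal predictors and concerns least squares directions. When $D>1$ the hinge loss may select other vectors of the central subspace, and these would need a separate analysis.

## References

Armstrong, T. B., Kolesár, M., and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 27(3):265–274.

Bradic, J., Chernozhukov, V., Newey, W. K., and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

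Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45(2):615–646.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *The Annals of Statistics*, 32(2):552–576.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39(2):1012–1041.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *The Annals of Mathematical Statistics*, 22(4):581–586.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics*, 45(3):923–958.

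Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22(1):238–270.

Eftekhari, H., Banerjee, M., and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research*, 22.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *The Annals of Statistics*, 46(6A):2593–2622.

Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B*, 70(3):461–493.

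Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Li, B., Artemiou, A., and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics*, 39(6):3182–3210.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86(414):316–327.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, 17(3):1009–1052.

Lian, H. and Fan, Z. (2018). Divide-and-conquer for debiased $l_1$-norm support vector machine in ultra-high dimensions. *Journal of Machine Learning Research*, 18:1–26.

Liang, M., Ning, Y., Smith, M. A., and Zhao, Y.-Q. (2024). Inference with non-differentiable surrogate loss in a general high-dimensional classification framework. arXiv:2405.11723.

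Lin, Q., Zhao, Z., and Liu, J. S. (2019). Sparse sliced inverse regression via Lasso. *Journal of the American Statistical Association*, 114(528):1726–1739.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access*, 5:2020–2033.

Pircalabelu, E. and Artemiou, A. (2022). High-dimensional sufficient dimension reduction through principal projections. *Electronic Journal of Statistics*, 16:1804–1830.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics*, 42(3):1166–1202.

Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv preprint.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76(1):217–242.
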